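# On the Smallest Radius Within Which a Rumor Source Can Be Located in a Regular Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor spreads in a regular tree, and we wish to select a node within distance $r$ of its source. The maximum likelihood (ML) estimator is optimal for $r=0$, and the law of its distance from the source is known. We show that it is not optimal for any $r\ge1$, and that at high confidence it needs twice the necessary radius. We characterize the best estimator by a local condition, give its limiting error probability exactly, and find the asymptotics of this probability up to a factor $1+o(1)$. The error is $e^{O(r)}/(2r)!$, whereas that of the ML estimator is $e^{O(r)}/r!$. We also show that an estimator which is not told $r$ must lose a factor of order $\sqrt r/\ln r$ in error probability, and need lose no more.

## I. Introduction

The rumor source identification problem of Shah and Zaman [2] asks for the first node that held a rumor, given the nodes that hold it now. In a regular tree, the ML estimate is a centroid of the infected subtree. It is correct with limiting probability between $1/4$ and $1-\ln2$ [3].

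A wrong estimate is still useful if it is close to the source. Matsuta and Uyematsu [1] obtained the limiting law of the distance between the source and the ML estimate, and found that this distance rarely exceeds $3$. Moon [4] and Durant and Wagner [5] studied the corresponding depth of the centroid in increasing trees. Another line of work allows the output to be an arbitrary set of nodes and minimizes its cardinality [6]–[10]. There, ranking the nodes by likelihood is optimal [8], and $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$ nodes are needed for error probability $\epsilon$ [9]. Distance-based Bayes rules have also been formulated for general graphs [11].

In this paper, we ask whether the ML estimator is the right one for the criterion of [1]. How small can the probability of missing the source by more than $r$ be made? To our knowledge, this minimum has not been studied, and the best available bound on it is the error of the ML estimator. We determine the minimum and show that the radius needed for error probability $\epsilon$ can be asymptotically halved as $\epsilon\to0$. We then determine how well one estimator can serve all radii at once.

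## II. Rumor Source Identification Problem

In this section, we fix the model and recall the behavior of the ML estimator.

Let $\mathcal G$ be the infinite regular tree of degree $\delta\ge3$, with distance $d(\cdot,\cdot)$. At first only the source $v_1$ is infected. At each step, a node chosen uniformly from the uninfected neighbors of the infected set becomes infected. This is the SI model with exponential spreading times. We observe the subtree $G_n$ of the first $n$ infected nodes.

An *estimator* $\varphi$ is a possibly randomized rule that selects a node of $G_n$ and commutes with tree isomorphisms. Thus, like the ML estimator, it uses only the shape of $G_n$. We define
$$
\mathbf P_n(\varphi,r)=\Pr\{d(\varphi(G_n),v_1)>r\},\qquad \mathbf P^*_n(r)=\min_\varphi \mathbf P_n(\varphi,r).
$$

Let $R(v)$ be the number of infection orders that produce $G_n$ starting from $v$. The likelihood of $v$ is proportional to $R(v)$ [2]. We put $\mu(v)=R(v)/\sum_uR(u)$, so that the ML estimator $\varphi_{\rm ML}$ maximizes $\mu$. For adjacent nodes $x,y$ of $G_n$, let $T_{xy}$ be the component containing $y$ after the edge $\{x,y\}$ is deleted. With $\psi(s)=s/(1-s)$, we have [2]
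$$
\mu(y)/\mu(x)=\rho_{xy}:=\psi(|T_{xy}|/n).\tag{1}
$$

Throughout, $\delta$ is fixed, and $c,C,C'$ denote positive constants that depend only on $\delta$ and may change from line to line. With $B$ the beta function, we set
$$
\alpha=\frac1{\delta-2},\qquad \beta=1+\alpha,\qquad \gamma=\frac{\delta}{\beta B(\alpha,\beta)}.
$$

The next theorem gives the tail of the law found in [1]. It serves only as a benchmark, and we derive it in Appendix A.

**Theorem 1.** *The limit $\mathbf P^{\rm ML}(r)=\lim_n\mathbf P_n(\varphi_{\rm ML},r)$ satisfies*
$$
\mathbf P^{\rm ML}(r)\sim\gamma\,\Gamma(\beta)\Big(\frac{\ln 2}{2}\Big)^{\alpha}\frac{(\beta\ln2)^{r+1}}{\Gamma(r+2+\alpha)}\qquad(r\to\infty).
$$

## III. Main Results

In this section, we describe the best estimator and evaluate its error probability.

For adjacent nodes $x,y$ and weights $w_0,w_1,\ldots\ge0$, let
$$
M_r(x,y)=\sum_{u\in T_{xy}:\ d(u,y)=r}\mu(u),\qquad M(x,y)=\sum_{r\ge0}w_rM_r(x,y).
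$$

**Theorem 2.** *There is a node $o$ of $G_n$ such that*
$$
M(o,y)\le M(y,o)\quad\text{for every neighbor $y$ of $o$ in $G_n$.}\tag{2}
$$
*The estimator that selects such a node uniformly minimizes $\sum_rw_r\mathbf P_n(\varphi,r)$. The minimum is*
$$
\mathbb E\sum_{\{x,y\}}\min\{M(x,y),M(y,x)\},\tag{3}
$$
*where the sum is over the edges of $G_n$.*

The theorem covers every nondecreasing loss function of the distance. A single nonzero weight $w_r$ gives the estimator attaining $\mathbf P_n^*(r)$, and for $r=0$ condition (2) is the centroid condition. Since $M_r(x,y)$ is the sum of $M_{r-1}(y,z)$ over the neighbors $z\ne x$ of $y$, this estimator takes $O(n(r+1))$ arithmetic operations.

To state the limit, we use the following *cascade*. In the rooted $(\delta-1)$-ary tree, give the root mass $1$. Divide the mass of each node among its children according to an independent Dirichlet$(\alpha,\ldots,\alpha)$ vector. Let $S_u$ be the mass of $u$. For a node $u$ of depth $|u|=k$, let $u_1,\ldots,u_k=u$ be its ancestors other than the root, and define
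$$
A_u(s)=\prod_{i=1}^k\psi(sS_{u_i}),\qquad \Phi_k(s)=\sum_{|u|=k}A_u(s),\qquad W_k=\sum_{|u|=k}\prod_{i=1}^kS_{u_i}.
$$
We write $\Phi'_k,W'_k$ for the same quantities in an independent cascade. Finally, for $x\ge1$, let
$$
\Lambda_x=\frac{(\pi\beta)^x}{\sqrt x\;\Gamma(x+4\alpha+1)}.
$$

**Theorem 3.** *For each $r\ge0$, $\mathbf P_n^*(r)$ is nondecreasing in $n$ and converges to*
$$
\mathbf P^*(r)=\delta\,\mathbb E\min\{Z\Phi_r(Z),\,(1-Z)\Phi_r'(1-Z)\},\tag{4}
$$
*where $Z\sim{\rm Beta}(\alpha,\alpha)$ is independent of the cascades. We have $\mathbf P^*(r)<\mathbf P^{\rm ML}(r)$ for every $r\ge1$. As $r\to\infty$,*
$$
\mathbf P^*(r)\sim K\Lambda_{2r+1},\qquad K=\gamma\sqrt{\frac2{\pi^3}}\Big(\frac\pi2\Big)^{4\alpha}\kappa^2,\tag{5}
$$
*where $\kappa>0$ is the limit of the nonincreasing sequence $\kappa_k=\Gamma(2\alpha+k+1)(2\beta)^{-k}\,\mathbb E\sqrt{W_k}$.*

For example, when $\delta=3$,
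$$
\mathbf P^{\rm ML}(r)\sim\frac34\,\frac{(2\ln2)^{r+2}}{(r+2)!},\qquad \mathbf P^*(r)\sim\frac{K\,(2\pi)^{2r+1}}{\sqrt{2r+1}\,(2r+5)!}.
$$
Informally, the ML estimator makes a large error when $G_n$ contains a long path with small side branches and the source is at its far end. Such a path is visible, so a better estimator moves along it. It then fails only when the path is about twice as long.

The best estimator depends on $r$. The next theorem gives the order of the price of removing this dependence. Let $\varphi_{\rm U}$ be the estimator of Theorem 2 with $w_r=1/\Lambda_{2r+1}$ for all $r\ge0$.

**Theorem 4.** *(i) For all $n\ge1$ and $r\ge2$,*
$$
\mathbf P_n(\varphi_{\rm U},r)\le C\,\frac{\sqrt r}{\ln r}\,\mathbf P^*(r).
$$
*(ii) For every sufficiently large $r_0$, there is $n_0$ with the following property. For every $n\ge n_0$ and every estimator $\varphi$, some $r\in[r_0,r_0+\sqrt{r_0}]$ satisfies*
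$$
\mathbf P_n(\varphi,r)\ge c\,\frac{\sqrt r}{\ln r}\,\mathbf P^*(r).
$$

In terms of the radius, these theorems read as follows.

**Corollary 1.** *Let $r_{\rm ML}(\epsilon)$ and $r^*(\epsilon)$ be the least $r$ with $\mathbf P^{\rm ML}(r)\le\epsilon$ and $\mathbf P^*(r)\le\epsilon$, respectively. As $\epsilon\to0$,*
$$
r_{\rm ML}(\epsilon)\sim\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)},\qquad r^*(\epsilon)\sim\frac12\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.
$$
*Moreover, $\mathbf P_n(\varphi_{\rm U},r^*(\epsilon)+1)\le\epsilon$ for all $n$ and all sufficiently small $\epsilon$.*

*Proof:* Theorems 1 and 3 give $\ln\mathbf P^{\rm ML}(r)\sim-r\ln r$ and $\ln\mathbf P^*(r)\sim-2r\ln r$. They imply the first claim. The second follows from Theorem 4(i), because (5) gives $\mathbf P^*(r+1)/\mathbf P^*(r)=O(r^{-2})$. ∎

The factor $1/2$ is asymptotic. For a small radius such as $r=3$, we give the exact formula (4) and the strict inequality, but make no claim on the size of the gain.

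## IV. Proofs of Theorems

In this section, we prove Theorems 2–4. Our starting point is that $\mu$ acts as a posterior distribution. This is due to Crane and Xu [8], and we recall the proof in Appendix A.

**Lemma 1.** *If $h(T,v)\ge0$ depends only on the isomorphism class of the rooted tree $(T,v)$, then*
$$
\mathbb E\,h(G_n,v_1)=\mathbb E\sum_v\mu(v)h(G_n,v).
$$

We repeatedly use the subadditivity $\min\{a+a',b\}\le\min\{a,b\}+\min\{a',b\}$ for nonnegative numbers.

### A. Proof of Theorem 2

Fix a node $o$. If $d(o,u)>r$, exactly one edge $(x,y)$ of the path directed from $o$ to $u$ has $d(y,u)=r$. Hence
$$
\mu\{u:d(o,u)>r\}=\sum_{(x,y)\text{ directed away from }o}M_r(x,y).\tag{6}
$$
By Lemma 1, it suffices to minimize, for each tree,
$$
\mathcal R(o)=\sum_rw_r\,\mu\{u:d(o,u)>r\}=\sum_{(x,y)\text{ directed away from }o}M(x,y).
$$
Clearly $\mathcal R(o)$ is at least the sum in (3). For a neighbor $y$ of $o$, we have $\mathcal R(y)-\mathcal R(o)=M(y,o)-M(o,y)$, so every minimizer satisfies (2). It remains to show that (2) implies
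$$
M(x,y)\le M(y,x)\quad\text{for every edge $(x,y)$ directed away from $o$.}\tag{7}
$$
This kind of edgewise comparison is classical for medians of trees [13]. Here it requires the product structure (1).

Let $z,x,y$ be a path. We claim that
$$
M_r(x,y)\le\rho_{xy}M_r(z,x)\qquad(r\ge0).\tag{8}
$$
For $r=0$, this is (1). Let $r\ge1$, and root $T_{xy}$ at $y$. For a node $u$ of depth $r-1$ with children $u'$, (1) gives
$$
\sum_{u'}\frac{\mu(u')}{\mu(u)}=\sum_{u'}\frac{|T_{uu'}|}{n-|T_{uu'}|}\le\frac{|T_{xy}|}{n-|T_{xy}|}=\rho_{xy}.
$$
Every such $u$ is counted in $M_r(z,x)$, so (8) follows.

Suppose that $M(z,x)\le M(x,z)$. Applying (8) to the paths $z,x,y$ and $y,x,z$, we obtain
$$
M(x,y)\le\rho_{xy}M(z,x)\le\rho_{xy}M(x,z)\le\rho_{xy}\rho_{xz}M(y,x)\le M(y,x).
$$
The last step holds because $|T_{xy}|+|T_{xz}|\le n$. Induction on the distance from $o$ gives (7). ∎

### B. Limits of Sums over Paths

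For $a,b>0$, $m\ge1$ and $k\ge0$, define
$$
J^{(n)}_{m,k}(a,b)=\mathbb E\sum_{x_0,\ldots,x_m}\min\{aM_k(x_1,x_0),\,bM_k(x_{m-1},x_m)\},
$$
where the sum is over the directed paths of length $m$ in $G_n$. For $k=0$, the summand is $\min\{a\mu(x_0),b\mu(x_m)\}$. This is essentially the error of deciding between two suspects, a problem studied in [12].

For $j,j'\ge0$, we also define
$$
Q^{(n)}_{m,j,j'}(a,b)=\mathbb E\sum_{u,u',v}\min\{a\sqrt{\mu(u)\mu(u')},\,b\mu(v)\}.
$$
This sum is over the ordered triples $(u,u',v)$ whose median is at distances $j,j',m$ from $u,u',v$, respectively. The median is the unique node common to the three paths joining the pairs.

The limits of these sums are expressed by the following functional of two independent positive random functions $F,F'$:
$$
I_m[F,F']=\gamma\beta^m\!\!\int\limits_{0<s_1<\cdots<s_m<1}\!\! s_1^\alpha(1-s_m)^\alpha\;\mathbb E\min\Big\{F(s_1)\prod_is_i,\ F'(1-s_m)\prod_i(1-s_i)\Big\}\prod_i\frac{ds_i}{s_i(1-s_i)}.
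$$

**Lemma 2.** *The quantity $J^{(n)}_{m,k}(a,b)$ is nondecreasing in $n$. As $n\to\infty$,*
$$
J^{(n)}_{m,k}(a,b)\to J_{m,k}(a,b):=I_m[a\Phi_k,b\Phi_k'],
$$
$$
Q^{(n)}_{m,j,j'}(a,b)\to Q_{m,j,j'}(a,b):=\sum_{u,u'}I_m\big[a\sqrt{A_uA_{u'}},\,b\big].
$$
*The last sum is over the cascade nodes with $|u|=j$ and $|u'|=j'$ whose last common ancestor is the root.*

*Proof:* Fix a path $x_0=v_1,x_1,\ldots,x_m$ in $\mathcal G$. There are $N_m=\delta(\delta-1)^{m-1}$ such paths. By Lemma 1 and symmetry,
$$
J^{(n)}_{m,k}(a,b)=N_m\,\mathbb E\,\frac{\min\{aM_k(x_1,x_0),\,bM_k(x_{m-1},x_m)\}}{\mu(x_0)},\tag{9}
$$
where the ratio is $0$ unless the whole path is infected.

Let $\mathcal U$ and $\mathcal V$ be the sets of nodes of $\mathcal G$ lying $k$ steps beyond the two ends of the path. Since $\mu$ is proportional to the likelihood, (9) equals
$$
N_m\sum_{\mathcal G_n}\min\Big\{a\sum_{u\in\mathcal U}\Pr\{\mathcal G_n|u\},\ b\sum_{v\in\mathcal V}\Pr\{\mathcal G_n|v\}\Big\},
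$$
where $\mathcal G_n$ ranges over the $n$-node subtrees of $\mathcal G$. The transition from $G_n$ to $G_{n+1}$ does not depend on the source. Applying a common Markov kernel to two finite measures cannot decrease the total mass of their minimum. This proves the monotonicity.

For the limit, we use the Pólya urn description of the spread [9, Prop. 3.1]. With $\mathcal G$ rooted at $v_1$, the fraction of infected nodes in each subtree converges almost surely to a positive limit. These limits split according to independent Dirichlet$(\alpha,\ldots,\alpha)$ vectors, which have $\delta$ components at $v_1$ and $\delta-1$ components elsewhere.

Let $s_i=\lim_n|T_{x_ix_{i-1}}|/n$. Then $1-s_1\sim{\rm Beta}(\alpha,\beta)$, and the ratios $(1-s_{i+1})/(1-s_i)$ are independent ${\rm Beta}(\alpha,1)$ variables, independent of $s_1$. As $(\delta-1)\alpha=\beta$, the density of $(s_1,\ldots,s_m)$ multiplied by $N_m$ is
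$$
\gamma\beta^m\,\frac{s_1^\alpha(1-s_m)^\alpha}{\prod_i(1-s_i)},\qquad 0<s_1<\cdots<s_m<1.\tag{10}
$$
After normalization, the masses beyond $x_0$ and beyond $x_m$ form two independent cascades, independent of $(s_i)$. By (1), the ratio in (9) converges almost surely to
$$
\min\Big\{a\Phi_k(s_1),\ b\Phi'_k(1-s_m)\prod_i\frac{1-s_i}{s_i}\Big\}.
$$

This ratio is at most $\max\{a,b\}(\delta-1)^k$. Indeed, one side of the edge $\{x_0,x_1\}$ has at most $n/2$ nodes, and (1) shows that $\mu\le\mu(x_0)$ on that side. Bounded convergence and (10) give the limit of $J^{(n)}_{m,k}$.

For $Q^{(n)}_{m,j,j'}$, take $x_0$ to be the median and $x_m=v$. The same argument applies to each of the finitely many positions of $(u,u')$ beyond $x_0$. ∎

The next lemma contains the analytic estimates. We prove it in Appendix B. Let $K_k$ be the constant in (5) with $\kappa_k$ in place of $\kappa$.

**Lemma 3.** *(a) For $m\ge1$ and $\theta\in[1/4,3/4]$,*
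$$
J_{m,0}(a,b)\le C\,a^\theta b^{1-\theta}(\sin\pi\theta)^{-m}\Lambda_m.
$$
*(b) For $m\ge3$ and $p=(j+j')/2\le2m$,*
$$
Q_{m,j,j'}(a,b)\le\sqrt{ab}\;\frac{C^{p+1}}{\Gamma(p+1)}\,\Lambda_{m+p}.
$$
*(c) If $k$ is fixed, $m\to\infty$ and $\ln(a/b)/\sqrt m\to\tau\in\mathbb R$, then*
$$
J_{m,k}(a,b)\sim2K_k\,e^{-\tau^2/(2\pi^2)}\sqrt{ab}\;\Lambda_{m+2k}.
$$

### C. Proof of Theorem 3

*The limit.* Theorem 2 gives $\mathbf P_n^*(r)=\frac12J^{(n)}_{1,r}(1,1)$. Lemma 2 and the identity $B(\alpha,\beta)=\frac12B(\alpha,\alpha)$ yield the monotonicity and (4).

*The strict inequality.* When $o$ is the ML estimate, the sum (6) takes the smaller side of each edge, apart from ties. The argument of Lemma 2, in which ties have probability tending to $0$, gives
$$
\mathbf P^{\rm ML}(r)=\delta\,\mathbb E\big[Z\Phi_r(Z)1_{\{Z<1/2\}}+(1-Z)\Phi'_r(1-Z)1_{\{Z>1/2\}}\big].
$$
Let $r\ge1$. Strict superadditivity of $\psi$ gives $\Phi_r(1/2)<1$ almost surely. On the other hand, $\Phi_r(1/2)$ is arbitrarily close to $1$ when one node of depth $r$ has almost all the mass. So it is not almost surely constant, and $\Phi_r(1/2)>\Phi_r'(1/2)$ with positive probability. On this event, continuity gives $s\Phi_r(s)>(1-s)\Phi'_r(1-s)$ on an interval to the left of $1/2$. Hence $\mathbf P^{\rm ML}(r)$ strictly exceeds (4).

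*The constant.* Let $D_1,\ldots,D_{\delta-1}$ be the masses at depth $1$. Each has density $\alpha x^{\alpha-1}$. We have $W_k=\sum_iD_i^kW_{k-1}^{(i)}$, where the $W_{k-1}^{(i)}$ are independent copies of $W_{k-1}$, independent of the $D_i$. At most one $D_i$ exceeds $1/2$, so
$$
\sum_i1_{\{D_i>1/2\}}D_i^{k/2}\sqrt{W^{(i)}_{k-1}}\ \le\ \sqrt{W_k}\ \le\ \sum_iD_i^{k/2}\sqrt{W^{(i)}_{k-1}}.
$$
Taking expectations gives $1-2^{-\alpha-k/2}\le\kappa_k/\kappa_{k-1}\le1$. Therefore $\kappa_k$ decreases to a positive limit.

*The asymptotics.* Fix $k$, let $r\ge k+2$, and put $L=2r+1$. For an edge $\{x,y\}$, root $T_{xy}$ at $y$ and $T_{yx}$ at $x$. On each side, group the nodes of depth $r$ according to their ancestor of depth $r-k$. Let $a_i$ and $b_l$ be the $\mu$-masses of the groups on the two sides. We claim that
$$
\sum_{i,l}\min\{a_i,b_l\}-\Delta\ \le\ \min\Big\{\sum_ia_i,\sum_lb_l\Big\}\ \le\ \sum_{i,l}\min\{a_i,b_l\},\tag{11}
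$$
where
$$
\Delta=\sum_{i<i',\,l}\min\{a_i,a_{i'},b_l\}+\sum_{i,\,l<l'}\min\{a_i,b_l,b_{l'}\}.
$$
The upper bound is subadditivity. For the lower bound, let $N$ and $N'$ count the $a_i$ and the $b_l$ that exceed $t$. Then
$$
NN'-\binom N2N'-N\binom{N'}2=\tfrac12NN'(4-N-N')\le1_{\{NN'\ge1\}}.
$$
Integrating over $t>0$ bounds the left side of (11) by $\min\{\max_ia_i,\max_lb_l\}$. This proves the claim.

We sum (11) over the edges and take expectations. The ancestors of two opposite groups are the ends of a path of length $L-2k$ whose middle edge is $\{x,y\}$. Hence the double sum contributes $\frac12J^{(n)}_{L-2k,k}(1,1)$.

By subadditivity, $\Delta$ is at most the sum of $\min\{\mu(u),\mu(u'),\mu(v)\}$ over triples of depth $r$, with $u,u'$ in different groups on one side and $v$ on the other side. Such a triple determines the edge. Its median is at distances $j,j,L-j$ from its three nodes, for some $k<j\le r$. Letting $n\to\infty$, we obtain
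$$
0\le\tfrac12J_{L-2k,k}(1,1)-\mathbf P^*(r)\le\sum_{j=k+1}^rQ_{L-j,j,j}(1,1)\le\Lambda_L\sum_{j>k}\frac{C^{j+1}}{j!},
$$
where the last step is Lemma 3(b). By Lemma 3(c), $\frac12J_{L-2k,k}(1,1)/\Lambda_L\to K_k$ as $r\to\infty$. Letting $r\to\infty$ and then $k\to\infty$ proves (5). ∎

### D. Proof of Theorem 4

By (4) and (5), $c\le\mathbf P^*(r)/\Lambda_{2r+1}\le C$ for all $r$. Put $\lambda(x)=-\ln\Lambda_x$. The standard estimates for the derivatives of $\ln\Gamma$ give
$$
|\lambda'(x)-\ln x|\le C,\qquad|\lambda''(x)|\le C/x\qquad(x\ge1).\tag{12}
$$

*Proof of (i).* It suffices to treat large $r$. Let $o$ be selected by $\varphi_{\rm U}$. By (7), every edge $(x,y)$ directed away from $o$ satisfies $w_rM_r(x,y)\le M(y,x)$. Thus (6) gives
$$
w_r\,\mu\{u:d(o,u)>r\}\le\sum_{(x,y)}\min\Big\{w_rM_r(x,y),\sum_{r'\ge0}w_{r'}M_{r'}(y,x)\Big\},
$$
where the outer sum is now over all directed edges.

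We expand both arguments into single nodes by subadditivity. Given $r$ and $r'$, an ordered pair of nodes at distance $r+r'+1$ arises from exactly one directed edge. By Lemma 1 and the monotonicity in Lemma 2,
$$
w_r\mathbf P_n(\varphi_{\rm U},r)\le\sum_{r'\ge0}J_{r+r'+1,0}(w_r,w_{r'}).\tag{13}
$$

Put $m=r+r'+1$ and $k=|r-r'|\le m-1$. The two weights are $e^{\lambda(m-k)}$ and $e^{\lambda(m+k)}$. By (12),
$$
\lambda(m+k)+\lambda(m-k)-2\lambda(m)=\int_{-k}^k(k-|t|)\lambda''(m+t)\,dt\le\frac{Ck^2}{m},
$$
$$
\lambda(m+k)-\lambda(m-k)\ge k\ln m-Ck.
$$
Let $\eta=\max\{k,\sqrt m\}/(4m)\le1/4$. We apply Lemma 3(a) with the exponent $\frac12+\eta$ on $e^{\lambda(m-k)}$. Since $(\cos\pi\eta)^{-m}\le e^{Cm\eta^2}$, $16m\eta^2\le1+k^2/m$ and $k^2/m\le4\eta k$, we obtain
$$
J_{m,0}(w_r,w_{r'})\le C\exp\{-\eta k(\ln m-C')\}\le C\exp\Big\{-\frac{k\ln m}{8\sqrt m}\Big\}.
$$
The last step holds because $m>r$ is large.

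For $r'\le2r$, we have $\ln m/\sqrt m\ge\ln r/(2\sqrt r)$, so these terms of (13) sum to at most $C\sqrt r/\ln r$. For $r'>2r$, we have $k\ge m/3$, so these terms sum to at most $C$. This proves (i).

*Proof of (ii).* Let $h=\lfloor\sqrt{r_0}/\ln r_0\rfloor$ and $H=\{r_0,\ldots,r_0+h-1\}$. Take $w_r=1/\Lambda_{2r+1}$ for $r\in H$, and $w_r=0$ otherwise.

For an edge $\{x,y\}$ and $t>0$, let $N$ count the nodes $u\in T_{xy}$ with $w_{d(u,y)}\mu(u)>t$. Let $N'$ be the corresponding count in $T_{yx}$. By Theorem 2, every estimator satisfies
$$
\sum_{r\in H}w_r\mathbf P_n(\varphi,r)\ge\mathbb E\sum_{\{x,y\}}\int_0^\infty1_{\{NN'\ge1\}}\,dt.\tag{14}
$$
For any $q>0$, considering whether $\max\{N,N'\}\le q$ shows that
$$
q^2\,1_{\{NN'\ge1\}}\ge NN'-\frac{N^2N'+NN'^2}{q}.\tag{15}
$$
We estimate the two terms on the right.

First, by Lemma 2,
$$
\lim_n\mathbb E\sum_{\{x,y\}}\int_0^\infty NN'\,dt=\frac12\sum_{r,r'\in H}J_{r+r'+1,0}(w_r,w_{r'})\ge ch^2.\tag{16}
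$$
To see the inequality, put $m=r+r'+1$. By (12), we have $|\ln(w_r/w_{r'})|\le Ch\ln r_0\le C\sqrt m$ and $\sqrt{w_rw_{r'}}\,\Lambda_m=e^{O(h^2/r_0)}$. Lemma 3(c), applied along subsequences on which $\ln(w_r/w_{r'})/\sqrt m$ converges, bounds every term below by a positive constant for large $r_0$.

Second, $\int(N^2N'+NN'^2)\,dt$ is the sum of
$$
\min\{w_r\mu(u),\,w_{r''}\mu(u'),\,w_{r'}\mu(v)\}
$$
over nodes $u,u'$ of depths $r,r''\in H$ on one side and $v$ of depth $r'\in H$ on the other side. The case $u=u'$ is included. Let the median be at distances $j,j',m$ from $u,u',v$. Then $r''=r-j+j'$ and $m=r+r'+1-j>r_0$. In particular, $p=(j+j')/2\le2m$.

Given $r$ and $r'$, the triple determines the edge. Hence the expected total over all edges for fixed $(r,r',j,j')$ is at most $Q^{(n)}_{m,j,j'}(\sqrt{w_rw_{r''}},w_{r'})$. Now
$$
m+p=\tfrac14(2r+1)+\tfrac14(2r''+1)+\tfrac12(2r'+1),
$$
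so (12) and Taylor's formula give $(w_rw_{r''})^{1/4}w_{r'}^{1/2}\Lambda_{m+p}=e^{O(h^2/r_0)}\le C$. By Lemma 3(b),
$$
\limsup_n\mathbb E\sum_{\{x,y\}}\int_0^\infty(N^2N'+NN'^2)\,dt\le h^2\sum_{j,j'\ge0}\frac{C^{p+1}}{\Gamma(p+1)}\le C'h^2.\tag{17}
$$

Choose $q$ to be a large constant. By (15)–(17), the right side of (14) is at least $ch^2$ for all large $n$, and it does not depend on $\varphi$. The left side has $h$ terms, so one of them is at least $ch$. This proves (ii). ∎

## Appendix A

In this appendix, we prove Lemma 1 and Theorem 1.

Label the nodes of $G_n$ by a uniformly random bijection to $\{1,\ldots,n\}$. A labeled tree $T$ with degrees at most $\delta$ has
$$
\delta\prod_{u\in T}\frac{(\delta-1)!}{(\delta-\deg u)!}
$$
embeddings into $\mathcal G$ that send a given node $v$ to $v_1$. This number does not depend on $v$. All infection orders have the same probability, since any $i$ infected nodes have $i(\delta-2)+2$ uninfected neighbors. Thus the probability that the labeled tree is $T$ and the source is $v$ equals $R(v)$ times a factor depending only on $T$. This proves Lemma 1.

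For Theorem 1, put $m=r+1$. Apart from ties, whose probability tends to $0$, the ML estimate is farther than $r$ from $v_1$ exactly when the subtree of some node at distance $m$ from $v_1$ has more than $n/2$ infected nodes. There is at most one such node. Hence $\mathbf P^{\rm ML}(r)$ is the integral of (10) over $s_m<1/2$. Substituting $1-s_i=2^{-U_i}$ gives
$$
\mathbf P^{\rm ML}(r)=\gamma\,\frac{(\beta\ln2)^m}{m!}\;\mathbb E\big[(1-2^{-U_{\min}})^\alpha\,2^{-\alpha U_{\max}}\big],
$$
where $U_1,\ldots,U_m$ are independent and uniform on $(0,1)$. As $m\to\infty$, $U_{\max}\to1$ in probability, and $mU_{\min}$ converges to a unit exponential variable with bounded moments. The expectation is therefore asymptotic to $(\frac{\ln2}{2})^\alpha\Gamma(\beta)m^{-\alpha}$. ∎

## Appendix B

In this appendix, we prove Lemma 3. We use three facts on log-concave densities on $\mathbb R$.

- Log-concavity is preserved by convolution [14].
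- A log-concave density with variance $\sigma^2$ is at most $1/\sigma$ [15, Lemma 5.5].
- If laws with log-concave densities converge weakly to a law with a continuous density, then the densities converge uniformly [16, Prop. 2].

*A bound for the cascade.* Since $\psi(sx)\le s\psi(x)$ for $s\le1$, we have $A_u(s)\le s^{|u|}A_u(1)$. The vector $(S_{u_1},\ldots,S_{u_k})$ has density $\alpha^kx_k^\alpha/\prod_ix_i$ on $1>x_1>\cdots>x_k>0$. Dropping the factor $x_k^\alpha$, we obtain for $0<\theta<1$
$$
\mathbb E\sum_{|u|=k}A_u(1)^\theta\le\frac{\beta^k}{k!}\Big(\int_0^1x^{\theta-1}(1-x)^{-\theta}dx\Big)^k=\frac1{k!}\Big(\frac{\pi\beta}{\sin\pi\theta}\Big)^k.\tag{18}
$$

*A change of measure.* We use the exponential tilting of Chernoff's bound. Let $\theta\in[1/4,3/4]$, and let $t_1,\ldots,t_m$ be independent ${\rm Beta}(\theta,1-\theta)$ variables, independent of the cascades. Put
$$
X=\min_it_i,\qquad Y=1-\max_it_i,\qquad\Sigma=\sum_i\ln\psi(t_i).
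$$
For $f,g>0$, we have $\min\{f,g\}=f^\theta g^{1-\theta}\omega_\theta(\ln(f/g))$, where
$$
\omega_\theta(x)=\min\{e^{(1-\theta)x},e^{-\theta x}\}\le e^{-|x|/4}.
$$
Therefore
$$
I_m[F,F']=\frac\gamma{m!}\Big(\frac{\pi\beta}{\sin\pi\theta}\Big)^m\,\mathbb E\Big[(XY)^\alpha F(X)^\theta F'(Y)^{1-\theta}\,\omega_\theta\Big(\Sigma+\ln\frac{F(X)}{F'(Y)}\Big)\Big].\tag{19}
$$

Let $m\ge3$ and $\mathcal A=\{X\le1/4,\ Y\le1/4\}$. Then $\Pr\{\mathcal A^c\}\le2e^{-cm}$, uniformly in $\theta$. Given $X$ and $Y$, the sum $\Sigma$ consists of two fixed terms and $m-2$ independent terms. The latter have the log-concave density proportional to $e^{\theta\xi}/(1+e^\xi)$ on $[\ln\psi(X),-\ln\psi(Y)]$.

On $\mathcal A$, this interval contains $[-\ln3,\ln3]$. So the density is bounded by an absolute constant, and its variance is at least $c$. The conditional density of $\Sigma$ is then at most $C/\sqrt m$, and
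$$
\sup_{y\in\mathbb R}\mathbb E[\omega_\theta(\Sigma+y)\mid X,Y]\le\frac C{\sqrt m}1_{\mathcal A}+1_{\mathcal A^c}.\tag{20}
$$

Let $U_i$ be the value of the ${\rm Beta}(\theta,1-\theta)$ distribution function at $t_i$, so that the $U_i$ are independent and uniform. Then $X\le CU_{\min}^{1/\theta}$ and $Y\le C(1-U_{\max})^{1/(1-\theta)}$. For $\theta=1/2$, we have exactly $t_i=\sin^2(\pi U_i/2)$. Moreover, for $x,y\ge0$,
$$
\mathbb E[U_{\min}^x(1-U_{\max})^y]=\frac{\Gamma(x+1)\Gamma(y+1)\,m!}{\Gamma(m+x+y+1)}\le\frac{\Gamma(x+1)\Gamma(y+1)}{m^{x+y}}.\tag{21}
$$

*Proof of (a).* For $m\le2$, it suffices to note that the expectation in (19) is at most $a^\theta b^{1-\theta}$. Let $m\ge3$. Since $1/\theta+1/(1-\theta)\ge4$, (21) gives $\mathbb E(XY)^\alpha\le Cm^{-4\alpha}$. By (20), the expectation in (19) is at most $Ca^\theta b^{1-\theta}m^{-4\alpha-1/2}$. The claim follows because $(\pi\beta)^mm^{-4\alpha-1/2}/m!\le C\Lambda_m$.

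*Proof of (b).* We first show that, for the pairs $(u,u')$ in Lemma 2,
$$
\sum_{u,u'}\mathbb E\,(A_u(1)A_{u'}(1))^{1/4}\le\frac{C^{p+1}}{j!\,j'!}\le\frac{C^{p+1}}{\Gamma(p+1)^2}.\tag{22}
$$
The second inequality is the log-convexity of $\Gamma$. If $j=0$ or $j'=0$, the first is (18). Otherwise, $u$ and $u'$ descend from different children of the root, with masses $D$ and $D'$. Since $D+D'\le1$, we have $\psi(D)\psi(D')\le1$. Hence
$$
A_u(1)A_{u'}(1)\le\prod_{i=2}^j\psi(S_{u_i}/D)\prod_{i=2}^{j'}\psi(S_{u'_i}/D').
$$
The two products belong to independent cascades. Applying (18) at depths $j-1$ and $j'-1$ proves (22).

Take $\theta=1/2$ and $F=a\sqrt{A_uA_{u'}}$ in (19). Then $\sqrt{F(X)}\le\sqrt a\,X^{p/2}(A_u(1)A_{u'}(1))^{1/4}$. By (20) and (22),
$$
Q_{m,j,j'}(a,b)\le\sqrt{ab}\;\frac{(\pi\beta)^m}{m!}\,\frac{C^{p+1}}{\Gamma(p+1)^2}\Big(\frac{\mathbb E[X^{\alpha+p/2}Y^\alpha]}{\sqrt m}+e^{-cm}\Big).
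$$
Put $\nu=p+4\alpha+\frac12$. Both terms in parentheses are at most $C^{p+1}\Gamma(p+1)m^{-\nu}$. For the first, this follows from (21). For the second, it follows from $e^{-cm}\le\Gamma(\nu+1)(cm)^{-\nu}$.

Finally, $p\le2m$ and $\alpha\le1$ give $\Gamma(m+p+4\alpha+1)\le m!\,(5m)^{p+4\alpha}$. Thus $(\pi\beta)^mm^{-\nu}/m!\le C^{p+1}\Lambda_{m+p}$, which proves (b).

*Proof of (c).* Take $\theta=1/2$ in (19), with $F=a\Phi_k$ and $F'=b\Phi_k'$. By (18), the contribution of $\mathcal A^c$ to the expectation is $O(\sqrt{ab}\,e^{-cm})$, which is negligible.

Put $\zeta=mU_{\min}$ and $\zeta'=m(1-U_{\max})$. Their joint density is
$$
\Big(1-\frac1m\Big)\Big(1-\frac{\zeta+\zeta'}m\Big)_+^{m-2}.
$$
It converges to $e^{-\zeta-\zeta'}$ and is at most $e^{-(\zeta+\zeta')/3}$.

Fix $\zeta,\zeta'>0$ and the two cascades. Since $s^{-k}\Phi_k(s)\to W_k$ as $s\to0$,
$$
m^{4\alpha+2k}(XY)^\alpha\sqrt{\Phi_k(X)\Phi'_k(Y)}\to\Big(\frac\pi2\Big)^{4\alpha+2k}(\zeta\zeta')^{2\alpha+k}\sqrt{W_kW'_k}.\tag{23}
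$$
The left side is at most the right side with $\Phi_k(1)\Phi_k'(1)$ in place of $W_kW_k'$. This bound has finite expectation over the cascades, by (18).

Without conditioning, $\ln\psi(t_i)$ has the symmetric density $1/(2\pi\cosh(\xi/2))$. Its moment generating function at $x$ is $1/\cos\pi x$, so its variance is $\pi^2$. The conditioning truncates this density at $\pm2\ln m+O(1)$. Each truncated variable therefore has mean $O(\ln m/m)$, variance $\pi^2+o(1)$ and bounded third absolute moment. The two extreme terms of $\Sigma$ are $O(\ln m)$.

By Lyapunov's theorem, the conditional law of $\Sigma/\sqrt m$ converges to the normal law with mean $0$ and variance $\pi^2$. By log-concavity, its density converges uniformly. Since $\int\omega_{1/2}=4$ and $\ln(\Phi_k(X)/\Phi_k'(Y))=O(1)$, we obtain
$$
\sqrt m\;\mathbb E\Big[\omega_{1/2}\Big(\Sigma+\ln\frac{a\Phi_k(X)}{b\Phi'_k(Y)}\Big)\,\Big|\,\zeta,\zeta',\text{cascades}\Big]\to\frac4{\sqrt{2\pi^3}}\,e^{-\tau^2/(2\pi^2)}.\tag{24}
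$$
On $\mathcal A$, the left side of (24) is at most $C$, by (20). We may thus multiply (23) by (24) and apply dominated convergence. This gives
$$
J_{m,k}(a,b)\sim\gamma\sqrt{ab}\;\frac{(\pi\beta)^m}{m!\,m^{4\alpha+2k+1/2}}\Big(\frac\pi2\Big)^{4\alpha+2k}\big(\Gamma(2\alpha+k+1)\,\mathbb E\sqrt{W_k}\big)^2\,\frac{4e^{-\tau^2/(2\pi^2)}}{\sqrt{2\pi^3}}.
$$
The fraction containing $m!$ is asymptotic to $(\pi\beta)^{-2k}\Lambda_{m+2k}$. Substituting the definition of $\kappa_k$ proves (c). ∎
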